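\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\vZ}{\bm{Z}}
\newcommand{\Lpac}{L_{\mathsf{PAC}}}
\newcommand{\Lreg}{L_{\mathsf{reg}}}

\title{Short Proofs for Robust Estimation\\ Under Heterogeneous Corruption Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit robust estimation when every sample has its own known probability of being corrupted.
Chaudhuri, Li and Courtade determined the minimax squared error in this model, up to constants for bounded mean estimation and up to a factor of $\sqrt d$ for Gaussian mean estimation and linear regression in dimension $d$.
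We give short proofs of all three theorems, for the same estimators and under the same hypotheses.
The Gaussian lower bound comes from one pointwise inequality between densities, used twice.
For a single sample, it lets the adversary erase the unreliable data.
For all the reliable samples together, it reduces the problem to comparing the volumes of two balls.
The upper bounds for Tukey depth and regression depth both follow from one bound on halfspaces, which we prove without covering numbers.
\end{abstract}

\section{Introduction}

Robust statistics asks how accurately a parameter can be estimated when part of the data has been replaced by outliers.
In Huber's model \cite{Huber}, all $n$ samples are replaced with the same probability $\epsilon$.
The best squared error for the mean of a $d$-dimensional Gaussian is then of order $d/n+\epsilon^2$, provided that this quantity is small \cite{CGR}.
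Data pooled from several sources seldom has a single error rate, and Chaudhuri, Li and Courtade \cite{CLC} proposed the following model for it.

\begin{definition}[$\lam$-contamination \cite{CLC}]
Fix a known vector $\lam\in[0,1]^n$ and a distribution $P$.
Let $X_i\sim P$ and $B_i\sim\mathsf{Bern}(\lambda_i)$, $1\le i\le n$, be mutually independent.
An adversary sees all of them and chooses outliers $\tilde X_1,\dots,\tilde X_n$.
The observed dataset is $\vZ=(Z_1,\dots,Z_n)$, where $Z_i=(1-B_i)X_i+B_i\tilde X_i$.
\end{definition}

They showed that discarding the samples whose rate exceeds a threshold is optimal up to a factor of $O(\sqrt d)$.
Their lower bound has to treat sampling noise and corruption together, and their upper bound needs empirical process theory for weighted samples.
The purpose of this paper is to give a much shorter route through both steps.

\subsection{Our results}

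We write $\mu_P$ for the mean of $P$ and $\|\cdot\|$ for the Euclidean norm.

\begin{definition}[Minimax and minimax PAC rates]
For a class $\cD$ of distributions on $\R^d$, let
\begin{align*}
L(\lam,\cD)&=\inf_M\,\sup\ \E\|M(\vZ)-\mu_P\|^2,\\
\Lpac(\lam,\cD)&=\inf_M\,\sup\ \inf\bigl\{x\ge0:\Pr[\|M(\vZ)-\mu_P\|^2\ge x]\le 1/5\bigr\}.
\end{align*}
Here $M$ ranges over estimators, and the suprema range over $P\in\cD$ and over adversaries.
\end{definition}

The rates are expressed through
\[
N(t)=|\{i:\lambda_i\le t\}|,\qquad f(\lam,k)=\min_{t\in[0,1]}\Bigl(\frac{k}{N(t)}+t^2\Bigr),
\]
where $k/0=\infty$.
All the theorems below are due to \cite{CLC} and are numbered as they are there. Our contribution is the proofs.

\paragraph{Mean Estimation for Bounded Distributions:}
Let $\cD_r^b$ consist of the distributions on $\{x\in\R^d:\|x\|\le r\}$.

\begin{theorem}\label{thm:bounded}
For every $\lam$,
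\[
\tfrac1{15}\,r^2f(\lam,1)\le L(\lam,\cD_r^b)\le 8r^2f(\lam,1).
\]
The upper bound is achieved by an estimator that runs in time $O(n\log n+nd)$.
\end{theorem}

\paragraph{Mean Estimation for Gaussians:}
The main theorem concerns $\cD_d^{\cN}=\{\cN(\mu,I):\mu\in\R^d\}$.

\begin{theorem}[informal, see Theorem~\ref{thm:gauss}]
If $f(\lam,d)$ is below a universal constant, then $d^{-1/2}f(\lam,d)\lesssim\Lpac(\lam,\cD_d^{\cN})\lesssim f(\lam,d)$.
\end{theorem}

\paragraph{Linear Regression:}
Fix $\Sigma\succ0$ and $\sigma>0$.
The class $\cD(\Sigma,\sigma^2)$ consists of the laws of $(W,Y)$ with $Y=\beta^TW+\zeta$, where $\beta\in\R^d$, and $W\sim\cN(0,\Sigma)$ and $\zeta\sim\cN(0,\sigma^2)$ are independent.
An outlier replaces the whole pair.
The rate $\Lreg$ is defined like $\Lpac$, with the loss $\|M-\beta\|_\Sigma^2=(M-\beta)^T\Sigma(M-\beta)$.

\begin{theorem}[informal, see Theorem~\ref{thm:reg}]
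If $f(\lam,d)$ is below a universal constant, then $\sigma^2d^{-1/2}f(\lam,d)\lesssim\Lreg(\lam,\cD(\Sigma,\sigma^2))\lesssim\sigma^2 f(\lam,d)$.
\end{theorem}

\paragraph{Upper bound techniques}
The analysis in \cite{CLC} uses McDiarmid's inequality, a weighted Massart lemma, a weighted entropy integral and a quoted covering number bound. For regression it also computes the VC dimension of a new class.
We need only the expected discrepancy of halfspaces, and we bound it by a recursion that thins the set of halfspaces at random.
Dividing each covariate by its noise turns regression depth into a statement about halfspaces as well.
Apart from elementary probability, the only fact we quote is the count of the subsets that halfspaces cut from a finite set.

\paragraph{Lower bound techniques}
The Gaussian proof in \cite{CLC} applies Assouad's method to a hypercube, integrates the maximum of the densities, and uses the bounds of Le Cam and Pinsker. It then picks an implicitly defined scale and converts a bound in expectation into one on a quantile.
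We replace these steps by the inequality
\[
P_\theta^{\otimes m}\le e^{t\sqrt m}\,Q_m ,
\]
where $\theta$ ranges over a $k$-dimensional ball of radius $t/\sqrt k$ and $Q_m$ is a fixed probability measure.
The case $m=1$ lets the adversary erase every sample with $\lambda_i>t$.
If $t^2N(t)\le k^2$, the case $m=N(t)$ says that the other samples multiply the success probability of a blind guess by at most $e^k$.
A blind guess lands within a quarter of the radius with probability at most $4^{-k}$, and $e<4$.

\subsection{Related Works}

The closest work is \cite{CLC}, and we know of no other proof of its theorems.
We keep its estimators and its idea of giving all unreliable samples a common law. The version of that idea for two hypotheses is classical; see \cite{CGR}.

Our tools have precedents elsewhere.
Dominating a family of densities by a single density is the basic problem of universal coding \cite{Shtarkov}, and our proof by a shifted Gaussian prior follows Kakade and Ng \cite{KN}.
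For Gaussian means, the best constant in such a domination is the Wills functional \cite{Mourtada}, so Lemma~\ref{lem:dom} also follows from the inequality in \cite{Vitale}.
The comparison with a blind guess is the maximal leakage bound on Bayes risk \cite{EVG}, a relative of the continuum Fano inequality \cite{DW}.
What we add is that the same domination handles both the adversary and the estimator.
The Cauchy--Schwarz step for bounded distributions is in the style of Brown and Low \cite{BL}.

The Tukey median \cite{Tukey} is customarily analysed by comparing its depth with that of the true mean \cite{DG,CGR}, and we do the same.
Regression depth was introduced in \cite{RH}, related to halfspace depth by projective maps in \cite{ABET}, and analysed under contamination in \cite{Gao}.
For equal weights, Lemma~\ref{lem:half} is the classical VC bound, and \cite{CLC} proves a weighted version.
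Our proof is a compressed form of chaining, in which the random sampling behind Dudley's packing bound \cite{Dudley} is applied directly to the expected maximum.

\medskip
\textit{Organization:}
Sections~\ref{sec:bounded}, \ref{sec:gauss} and~\ref{sec:reg} treat bounded distributions, Gaussian distributions and regression.
Section~\ref{sec:disc} discusses what remains open.
Appendix~\ref{app:half} proves the bound on halfspaces.

\section{Mean Estimation for Bounded Distributions}\label{sec:bounded}

We prove Theorem~\ref{thm:bounded}, and along the way set up the notation and two observations used in later sections.

\subsection{Upper Bound}

Let $w$ lie in the probability simplex $\Delta_n$, and let $b=\sum_iw_iB_i$ be the total weight of the corrupted samples.
Then $\E b=w^T\lam$ and $\operatorname{Var}b\le\|w\|^2/4$.
When $N(t)>0$, the \emph{threshold weights} $w(t)_i=\I\{\lambda_i\le t\}/N(t)$ satisfy
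\begin{equation}\label{eq:weights}
\|w(t)\|^2=1/N(t),\qquad w(t)^T\lam\le t.
\end{equation}

Project every $Z_i$ onto the ball of radius $r$, which leaves the clean samples unchanged.
Then $\|\sum_iw_iZ_i-\mu_P\|\le\|\sum_iw_i(X_i-\mu_P)\|+2rb$, and hence
\[
\E\Bigl\|\sum_iw_iZ_i-\mu_P\Bigr\|^2\le 2r^2\|w\|^2+8r^2\,\E b^2\le 8r^2\bigl(\|w\|^2+(w^T\lam)^2\bigr).
\]
Take $w=w(t)$ for a $t$ that attains $f(\lam,1)$.
By \eqref{eq:weights}, the risk is at most $8r^2f(\lam,1)$.
This $t$ is one of the $\lambda_i$, so sorting them finds it within the stated time.

\subsection{Lower Bound}

For measures, $P\le Q$ means that $P(A)\le Q(A)$ for every event $A$.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] If $f(\lam,k)\le2$, then $t=\sqrt{f(\lam,k)/2}$ satisfies $t^2N(t)\le k$.
\item[(b)] Let $t\ge0$, and let $P,Q$ be distributions with $(1-t)P\le Q$. When the clean distribution is $P$, the adversary can make the $Z_i$ independent, with law $P$ if $\lambda_i\le t$ and law $Q$ otherwise.
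\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $t\le1$, we have $2t^2=f(\lam,k)\le k/N(t)+t^2$.

(b) Draw the outliers independently of everything else, from $P$ if $\lambda_i\le t$ and from the probability measure $(Q-(1-\lambda_i)P)/\lambda_i$ otherwise.
\end{proof}

Since $f(\lam,1)\le 1/n+1\le2$, we may take $t=\sqrt{f(\lam,1)/2}$, and then $t^2N(t)\le1$.
Let $e_1$ be a unit vector.
Let $P_0$ be uniform on $\{\pm re_1\}$, and let $P_1$ give these points the masses $(1\pm t)/2$.
Then $(1-t)P_0\le P_1$.
Under $P_0$, use the adversary of Lemma~\ref{lem:basic}(b) with $Q=P_1$. Under $P_1$, leave the data unchanged.
The two laws of $\vZ$ differ in only $N(t)$ coordinates, so the likelihood ratio $\Lambda$ of the second to the first satisfies $\E_0\Lambda^2=(1+t^2)^{N(t)}\le e$.
If $M$ has worst-case risk $R$, the triangle and Cauchy--Schwarz inequalities give
\[
rt=\|\mu_{P_1}\|\le\E_1\|M-\mu_{P_1}\|+\E_0\bigl[\Lambda\|M\|\bigr]\le(1+\sqrt e)\sqrt R .
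\]
As $2(1+\sqrt e)^2<15$, we get $R\ge r^2f(\lam,1)/15$. This proves Theorem~\ref{thm:bounded}.

\section{Mean Estimation for Gaussian Distributions}\label{sec:gauss}

\subsection{Upper Bound}

For $w\in\Delta_n$, the weighted Tukey median $\hat\mu_{\mathsf{TM}}(\vZ,w)$ is any maximizer over $\eta\in\R^d$ of
\[
D_w(\eta)=\min_{\|v\|=1}\sum_iw_i\,\I\{v^T(Z_i-\eta)\ge0\}.
\]
A maximizer exists because $D_w$ takes finitely many values.
The following lemma is proved in Appendix~\ref{app:half}.

\begin{lemma}\label{lem:half}
Let $U_1,\dots,U_n$ be i.i.d.\ in $\R^d$, let $w\in\Delta_n$, and let
\[
\Gamma=\sup_H\Bigl|\sum_iw_i\,\I\{U_i\in H\}-\Pr[U_1\in H]\Bigr|,
\]
where $H$ ranges over open and closed halfspaces. Then $\E\Gamma\le35\sqrt d\,\|w\|$.
\end{lemma}

Put $g(w)=d\|w\|^2+(w^T\lam)^2$ and $\xi=\Gamma+b$, where $b$ is again the corrupted weight.
Then $\E\xi\le36\sqrt{g(w)}$, so by Markov's inequality,
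\begin{equation}\label{eq:event}
\xi<180\sqrt{g(w)}\quad\text{with probability at least }4/5.
\end{equation}
Fix $c=2160^{-2}$. If $g(w)\le c$, then $\xi<1/12$ on this event.

\begin{proposition}[Upper Bound for Gaussian Distributions]\label{prop:gauss}
If $g(w)\le c$, then for every mean $\mu$ and every adversary, $\|\hat\mu_{\mathsf{TM}}(\vZ,w)-\mu\|<1080\sqrt{g(w)}$ with probability at least $4/5$.
\end{proposition}

\begin{proof}
Take $U_i=X_i$.
The weight of the $Z_i$ in any halfspace is within $\xi$ of its probability under $\cN(\mu,I)$.
Suppose that $x=\|\hat\mu_{\mathsf{TM}}-\mu\|$ is positive.
Using the direction $v=(\hat\mu_{\mathsf{TM}}-\mu)/x$ in the last step,
\[
\tfrac12-\xi\le D_w(\mu)\le D_w(\hat\mu_{\mathsf{TM}})\le1-\Phi(x)+\xi ,
\]
where $\Phi$ is the standard normal distribution function.
Since $\Phi$ is concave on $[0,\infty)$ and $\Phi(1)>5/6$, this gives $\min\{x,1\}/3\le\Phi(x)-\frac12\le2\xi$.
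On the event \eqref{eq:event} we have $6\xi<1$, and therefore $x\le6\xi$.
\end{proof}

\subsection{Lower Bound and Minimax Rate}

For an integer $1\le k\le d$, identify $\R^k$ with the span of the first $k$ coordinates of $\R^d$.
Let $\Theta=\{\theta\in\R^k:\|\theta\|\le\rho\}$, where $\rho>0$.
For $t>0$, call a family $(P_\theta)_{\theta\in\Theta}$ \emph{$t$-dominated} if for every $m\ge1$ there is a probability measure $Q_m$ such that
\begin{equation}\label{eq:dom}
P_\theta^{\otimes m}\le e^{t\sqrt m}\,Q_m\qquad\text{for all }\theta\in\Theta.
\end{equation}

\begin{lemma}\label{lem:hard}
Suppose that $(P_\theta)_{\theta\in\Theta}$ is $t$-dominated and that $t^2N(t)\le k^2$.
For every estimator $M$, there are a $\theta\in\Theta$ and an adversary such that
\[
\Pr\nolimits_\theta\bigl[\|M(\vZ)-\theta\|\le\rho/4\bigr]\le(e/4)^k<4/5 .
\]
\end{lemma}

\begin{proof}
Let $m=N(t)$, and list the samples with $\lambda_i\le t$ first.
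Since $(1-t)P_\theta\le e^{-t}P_\theta\le Q_1$, Lemma~\ref{lem:basic}(b) lets the adversary give $\vZ$ the law
\[
P_\theta^{\otimes m}\otimes Q_1^{\otimes(n-m)}\le e^kQ,\qquad\text{where }Q=Q_m\otimes Q_1^{\otimes(n-m)}.
\]
The inequality is \eqref{eq:dom} with $t\sqrt m\le k$, and the first factors are absent if $m=0$.
The measure $Q$ does not depend on $\theta$.
Averaging over a uniform $\theta\in\Theta$,
\[
\E_{\theta}\Pr\nolimits_\theta\bigl[\|M(\vZ)-\theta\|\le\rho/4\bigr]
\le e^k\,\E_{\vZ\sim Q}\,\frac{\operatorname{vol}_k\{\theta\in\Theta:\|M(\vZ)-\theta\|\le\rho/4\}}{\operatorname{vol}_k\Theta}
\le e^k4^{-k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dom}
If $\rho=t/\sqrt k$, then the family $P_\theta=\cN(\theta,I)$, $\theta\in\Theta$, is $t$-dominated.
\end{lemma}

\begin{proof}
For $u\in\R^k$, let $p_u$ be the density of $P_u^{\otimes m}$.
Let $G\sim\cN(0,sI_k)$, and consider the mixture density $q=\E p_G$.
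Shifting $G$ by $\theta\in\Theta$ and applying Jensen's inequality, we have pointwise
\begin{equation}\label{eq:jensen}
q=\E\Bigl[p_{\theta+G}\;e^{-\theta^TG/s-\|\theta\|^2/(2s)}\Bigr]\ge\exp\Bigl(\E\log p_{\theta+G}-\frac{\rho^2}{2s}\Bigr).
\end{equation}
Expanding the square in the Gaussian exponent gives $\E\log p_{\theta+G}=\log p_\theta-skm/2$.
With $s=\rho/\sqrt{km}$, we obtain $p_\theta\le e^{\rho\sqrt{km}}q=e^{t\sqrt m}q$.
\end{proof}

The two lemmas show that
\begin{equation}\label{eq:lb}
\Lpac(\lam,\cD_d^{\cN})\ge\frac{t^2}{16k}\qquad\text{whenever }1\le k\le d\text{ and }t^2N(t)\le k^2 .
\end{equation}

\begin{theorem}[Minimax Rate for Gaussian Distributions]\label{thm:gauss}
If $f(\lam,d)\le c$, then
\[
\frac{f(\lam,d)}{64\sqrt d}\le\Lpac(\lam,\cD_d^{\cN})\le1080^2f(\lam,d).
\]
The upper bound is achieved by $\hat\mu_{\mathsf{TM}}(\vZ,w(t^*))$, where $t^*$ attains the minimum in $f(\lam,d)$.
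\end{theorem}

\begin{proof}
By \eqref{eq:weights} we have $g(w(t^*))\le f(\lam,d)$, so Proposition~\ref{prop:gauss} gives the upper bound.
For the lower bound, take $t=\sqrt{f(\lam,d)/2}$ and $k=\lceil\sqrt d\rceil\le\min\{d,2\sqrt d\}$.
Lemma~\ref{lem:basic}(a) gives $t^2N(t)\le d\le k^2$, so \eqref{eq:lb} applies.
\end{proof}

For $d=1$ the two bounds agree up to a constant, which is Corollary~1 of \cite{CLC}.

\section{Linear Regression}\label{sec:reg}

Write the observations as $Z_i=(\hat W_i,\hat Y_i)$.
The estimator $\hat\beta_{\mathsf{TC}}(\vZ,w)$ is any maximizer of the weighted regression depth
\[
D_w(\eta)=\min_{\|v\|=1}\sum_iw_i\,\I\{(\hat Y_i-\eta^T\hat W_i)(v^T\hat W_i)\ge0\}.
\]

\begin{proposition}[Upper Bound for Regression]\label{prop:reg}
If $g(w)\le c$, then for every $\beta$ and every adversary, $\|\hat\beta_{\mathsf{TC}}(\vZ,w)-\beta\|_\Sigma<2160\,\sigma\sqrt{g(w)}$ with probability at least $4/5$.
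\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:half} to $U_i=W_i/\zeta_i$, formed from the clean covariates and noises.
At $\eta=\beta$, a clean sample is counted exactly when $v^TU_i\ge0$, which has probability $1/2$.
Hence $D_w(\beta)\ge\frac12-\xi$.

Suppose that $u=\hat\beta_{\mathsf{TC}}-\beta$ is nonzero, and let $x=\|u\|_\Sigma/\sigma$.
At $\eta=\hat\beta_{\mathsf{TC}}$ and $v=u/\|u\|$, a clean sample is counted exactly when $(\zeta_i-u^TW_i)(u^TW_i)\ge0$.
Dividing by $\zeta_i^2$, this means that $0\le u^TU_i\le1$.
This slab is the difference of two nested halfspaces, so the weight of the $U_i$ in it is within $2\Gamma$ of its probability.
For each fixed $u$, the variable $u^TU_1$ is $x$ times a standard Cauchy variable, so that probability is $\frac1\pi\arctan\frac1x=\frac12-\frac1\pi\arctan x$.
Therefore
\[
\tfrac12-\xi\le D_w(\beta)\le D_w(\hat\beta_{\mathsf{TC}})\le\tfrac12-\tfrac1\pi\arctan x+2\xi .
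\]
By concavity, $\min\{x,1\}/4\le\frac1\pi\arctan x\le3\xi$.
On the event \eqref{eq:event} we have $12\xi<1$, and therefore $x\le12\xi$.
\end{proof}

\begin{theorem}[Minimax Rate for Linear Regression]\label{thm:reg}
If $f(\lam,d)\le c$, then
\[
\frac{\sigma^2f(\lam,d)}{256\sqrt d}\le\Lreg(\lam,\cD(\Sigma,\sigma^2))\le2160^2\sigma^2f(\lam,d).
\]
The upper bound is achieved by $\hat\beta_{\mathsf{TC}}(\vZ,w(t^*))$, where $t^*$ attains the minimum in $f(\lam,d)$.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:reg} and \eqref{eq:weights}.

For the lower bound, the bijection $(W,Y)\mapsto(\Sigma^{-1/2}W,Y/\sigma)$ replaces $\beta$ by $\Sigma^{1/2}\beta/\sigma$ and divides the loss by $\sigma^2$.
We may thus assume that $\Sigma=I$ and $\sigma=1$.
Take $t\le1$ and $k$ as in the proof of Theorem~\ref{thm:gauss}, let $\rho=t/(2\sqrt k)$, and let $P_\theta$ be the law of $(W,Y)$ when $\beta=\theta$.
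It suffices to show that this family is $t$-dominated, since Lemma~\ref{lem:hard} then gives $\Lreg\ge\rho^2/16=f(\lam,d)/(128k)$.

Define $p_u$, $G$ and $q$ as in Lemma~\ref{lem:dom}, with $s=\rho/\sqrt{km}\le1/2$.
Inequality \eqref{eq:jensen} holds as before.
Now $\E\log p_{\theta+G}=\log p_\theta-sV/2$, where $V=\sum_{i\le m}\sum_{j\le k}W_{ij}^2$.
So for all $\theta\in\Theta$,
\[
p_\theta\le e^{\rho^2/(2s)+sV/2}\,q .
\]
Under $q$ the covariates are still independent standard Gaussians, so $V\sim\chi^2_{km}$.
The right-hand side therefore has integral
\[
e^{\rho^2/(2s)}(1-s)^{-km/2}\le e^{\rho^2/(2s)+skm}\le e^{2\rho\sqrt{km}}=e^{t\sqrt m}.
\]
Normalizing it gives the measure $Q_m$ in \eqref{eq:dom}.
\end{proof}

\section{Discussion and Future Work}\label{sec:disc}

Other choices of $k$ in \eqref{eq:lb} are also useful.
Suppose that every $\lambda_i$ equals $\epsilon$.
Taking $k=1$ and $t\uparrow\epsilon$ gives the lower bound $\epsilon^2/16$, while $k=d$ and $t=d/\sqrt n$ give $d/(16n)$.
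Thus \eqref{eq:lb} contains the homogeneous lower bound $d/n+\epsilon^2$, for which \cite[Appendix~F]{CLC} uses a second construction.

We have not removed the factor $\sqrt d$ between the two bounds.
The question raised in \cite{CLC}, of finding an expression that gives the minimax rate up to constants for every $\lam$ and $d$, is left open here.

\begin{thebibliography}{99}

\bibitem{Huber}
P.~J. Huber. Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35:73--101, 1964.

\bibitem{CGR}
M.~Chen, C.~Gao, and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics}, 46:1932--1960, 2018.

\bibitem{CLC}
S.~Chaudhuri, J.~Li, and T.~A. Courtade. Robust estimation under heterogeneous corruption rates. arXiv:2508.15051, 2025.

\bibitem{Shtarkov}
Y.~M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23(3), 1987.

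\bibitem{KN}
S.~M. Kakade and A.~Y. Ng. Online bounds for Bayesian algorithms. In \emph{Advances in Neural Information Processing Systems 17}, 2004.

\bibitem{Mourtada}
J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

\bibitem{Vitale}
R.~A. Vitale. The Wills functional and Gaussian processes. \emph{Annals of Probability}, 24:2172--2178, 1996.

\bibitem{EVG}
A.~R. Esposito, A.~Vandenbroucque, and M.~Gastpar. Lower bounds on the Bayesian risk via information measures. arXiv:2303.12497, 2023.

\bibitem{DW}
J.~C. Duchi and M.~J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

\bibitem{BL}
L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24:2524--2535, 1996.

\bibitem{Tukey}
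J.~W. Tukey. Mathematics and the picturing of data. In \emph{Proceedings of the International Congress of Mathematicians}, volume~2, pages 523--531, 1975.

\bibitem{DG}
D.~L. Donoho and M.~Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Annals of Statistics}, 20:1803--1827, 1992.

\bibitem{RH}
P.~J. Rousseeuw and M.~Hubert. Regression depth. \emph{Journal of the American Statistical Association}, 94:388--402, 1999.

\bibitem{ABET}
N.~Amenta, M.~Bern, D.~Eppstein, and S.-H. Teng. Regression depth and center points. \emph{Discrete \& Computational Geometry}, 23:305--323, 2000.

\bibitem{Gao}
C.~Gao. Robust regression via mutivariate regression depth. \emph{Bernoulli}, 26:1139--1170, 2020.

\bibitem{Dudley}
R.~M. Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability}, 6:899--929, 1978.

\bibitem{DL}
L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

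\end{thebibliography}

\appendix
\section{Weighted Generalization Bound}\label{app:half}

Put $h=d+1$.
We use one standard count \cite[Chapter~4]{DL}: on any list of $m\ge h$ points of $\R^d$, halfspaces induce at most $(em/h)^h$ membership patterns.

\begin{proof}[Proof of Lemma~\ref{lem:half}]
The complement of a halfspace is a halfspace and $\sum_iw_i=1$, so the absolute value in $\Gamma$ can be dropped.
Let $U_i'$ be independent copies of the $U_i$, and let $\varepsilon_i$ be independent uniform signs.
By Jensen's inequality and the symmetry between $U_i$ and $U_i'$,
\[
\E\Gamma\le\E\sup_H\sum_i\varepsilon_iw_i\bigl(\I\{U_i\in H\}-\I\{U_i'\in H\}\bigr)\le2\,\E\sup_H\sum_i\varepsilon_iw_i\,\I\{U_i\in H\}.
\]
Fix the $U_i$, and let $A\subseteq\{0,1\}^n$ be the set of their membership patterns.
For $a\in A$ and nonempty $F\subseteq A$, write
\[
v=w/\|w\|,\qquad S_a=\sum_i\varepsilon_iv_ia_i,\qquad R(F)=\E_\varepsilon\max_{a\in F}S_a .
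\]
It suffices to prove that $R(A)\le17.5\sqrt d$.

For $j\ge0$, let $R_j$ be the largest value of $R(F)$ over sets with $|F|\le(e4^j)^h$.
Recall that $\E e^{\sum_i\varepsilon_iy_i}\le e^{\|y\|^2/2}$ for all $y\in\R^n$.
Jensen's inequality and bounding a maximum by a sum give $e^{sR_0}\le e^he^{s^2/2}$.
Taking $s=\sqrt{2h}$ yields $R_0\le\sqrt{2h}$.

To compare $R_{j+1}$ with $R_j$, let $F$ attain $R_{j+1}$ and let $m=4^jh$.
Draw $m$ indices, independently of each other and of the signs, choosing $i$ with probability $v_i^2$.
For $a,a'\in F$, write $a\sim a'$ if they agree at all the drawn indices.
Let $F'$ consist of the lexicographically first member of each equivalence class.
The count above gives $|F'|\le(e4^j)^h$, so $R(F')\le R_j$ for every draw.
Every member of $F$ is equivalent to a member of $F'$, so
\[
R_{j+1}\le R_j+\E\max_{a\sim a'}\,(S_a-S_{a'}),
\]
where the expectation is over both the signs and the indices.
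For a fixed pair $a,a'$, let $p=\sum_iv_i^2(a_i-a_i')^2$, which is the probability that one index separates them.
With $s=\sqrt{2m}$,
\[
\E\bigl[\I\{a\sim a'\}\,e^{s(S_a-S_{a'})}\bigr]\le(1-p)^m\,e^{mp}\le1 .
\]
Summing over the $|F|^2$ pairs and using Jensen's inequality again,
\[
R_{j+1}-R_j\le\frac{2\log|F|}{s}\le\sqrt{2h}\;\frac{1+(j+1)\log4}{2^j}.
\]
Since $A$ is finite, $R(A)\le R_j$ for large $j$.
Summing over $j\ge0$ and using $h\le2d$, we conclude that $R(A)\le\sqrt{2h}\,(3+4\log4)\le17.5\sqrt d$.
\end{proof}

\end{document}
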